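# Median flats of arbitrary codimension in normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let weighted demand points, at least $k+1$ of them affinely independent, be given in an $n$-dimensional normed space. A median $k$-flat minimizes the weighted sum of distances to these points. For codimension $r=n-k=1$, Martini and Schöbel proved that some median flat is spanned by demand points and that all median flats are pseudo-halving. We extend their theorem to every codimension. For every norm, some $k$-flat spanned by demand points is optimal up to the factor

$$(1+\theta_r)\sqrt r\,(k+1)^{\theta_r},\qquad \theta_1=0,\quad \theta_r=\frac12-\frac1{36r}\quad(r\ge2),$$

which equals $1$ for hyperplanes. In codimension two we obtain $O((k\log^2k)^{1/3})$. The earlier bounds known to us are linear in $k$. Some loss is unavoidable for every norm once $r\ge2$, and for general norms the order $\sqrt r$ is necessary when $r\le k+1$. The optimal growth in $k$ remains open.

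## 1 Introduction

We study the approximation of a finite set $\mathcal X=\{x_1,\dots,x_M\}\subset R^n$ by a $k$-flat, i.e., an affine subspace of dimension $k$, where $0\le k<n$. Whether a good flat can be found among those spanned by the given points is a question that arises in several fields.

1. In *location theory* these flats form a finite set of candidates which depends neither on the weights nor on the norm.
2. In *robust statistics* they are the fits which interpolate a minimal number of observations. The codimension is the number of response variables.
3. In *computational geometry* they are the solutions admitted in subset selection for subspace approximation.

Let $d$ be the distance derived from a norm $\gamma$, and let $w_m\ge0$ be weights with sum $W$. For a $k$-flat $F$ put

$$f(F)=\sum_{m=1}^M w_m\,d(x_m,F).$$

Throughout, $r=n-k$, and $\mathcal X$ is assumed to contain $k+1$ affinely independent points. The Euclidean norm is written $|\cdot|$.

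**Definition 1** *A $k$-flat minimizing $f$ is a median $k$-flat, and $f^*$ is its objective value. For $1\le j\le k+1$, let $f_j$ be the minimum of $f$ over the $k$-flats containing $j$ affinely independent demand points.*

These minima exist by compactness, and $f^*\le f_1\le\dots\le f_{k+1}$.

**Definition 2** *A flat $F$ is pseudo-halving if every open half-flat $F+\{tb:t>0\}$, with $b$ not parallel to $F$, carries weight at most $W/2$.*

The main theorem of Martini and Schöbel [MS, Theorem 3] says that for $r=1$ we have $f_{k+1}=f^*$ and every median flat is pseudo-halving. In their concluding remarks they propose the study of flats of lower dimension. Our Theorem 3 treats all $k$ and has their theorem as its case $r=1$. It bounds $f_{k+1}/f^*$, for fixed $r$, by powers of $k+1$ with the exponents

$$\theta_r=\begin{cases}0,&r=1,\\[2pt] \frac12-\frac1{36r},&r\ge2,\end{cases}\qquad\text{and}\qquad \eta_r=\frac{2^{r-1}-1}{2^r-1}.$$

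The second exponent comes with a logarithmic factor. It takes the values $0,\frac13,\frac37,\dots$ and is the smaller of the two for $2\le r\le6$.

Section 2 reviews earlier work. Sections 3 and 4 prove the two estimates for vertical distances, and Section 5 transfers them to arbitrary norms. Lower bounds follow in Section 6, and open questions in Section 7.

## 2 Known results

In Euclidean space every median hyperplane is spanned by demand points [KM90]. This stronger property characterizes smooth norms [MS99]. Plastria and Carrizosa [PC01] extended the theory to asymmetric gauges. These results all concern $r=1$. Median lines in $R^3$ are treated in [BJS02].

For $k=0$ in Euclidean space, Fekete and Meijer [FM00] proved $f_1\le\sqrt2f^*$, and smaller constants depending on $n$ are given in [DTX08]. We do not improve this case.

For general $k$, the closest result is due to Deshpande and Varadarajan [DV07]. For Euclidean distances, the linear span of some $k$ of the points approximates the best $k$-dimensional linear subspace within the factor $k+1$. For affine flats this becomes $k+2$. The factor $k+1$ for linear subspaces and rectangular distances is in [CGK+17]. In that setting Mahankali and Woodruff [MW21] reach $\sqrt k$ up to logarithmic factors, but they use the span of more than $k$ points. For sums of *squared* distances, volume sampling gives the factor $k+1$ [DRVW06], which corresponds to the exponent $\frac12$.

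None of these bounds for general $k$ improves when the codimension is small, so none recovers the hyperplane theorem. Our exponents lie below $\frac12$ for every $r$ and vanish for $r=1$.

## 3 Results for vertical distances

As in [MS], we begin with a regression problem. Let $a_1,\dots,a_M$ span $R^p$, and let $z_1,\dots,z_M\in R^r$. For linear maps $T:R^p\to R^r$ put

$$g(T)=\sum_m|z_m-Ta_m|,\qquad g^*=\min_Tg(T).$$

We say that $T$ *fits* the index $m$ if $Ta_m=z_m$. A set of indices is *independent* if the corresponding $a_m$ are linearly independent.

The codimension enters through the following inequality.

**Lemma 1** *Let $v_m\in R^p$ and $u_m\in R^r$ be unit vectors, and let $\ell_m\ge0$ have sum $p$. With $s_{im}=\langle v_i,v_m\rangle$ and $t_{im}=\langle u_i,u_m\rangle$,*

$$\sum_{i,m}\ell_i\ell_m\,s_{im}^2(s_{im}-2t_{im})^2\ge\frac pr .$$

Proof: Let $A$ and $B$ be the Gram matrices of the vectors $\sqrt{\ell_m}\,v_m\otimes u_m$ and $\sqrt{\ell_m}\,v_m\otimes v_m$, respectively. The left-hand side is the sum of the squared entries of $2A-B$, and hence the sum of its squared eigenvalues.

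The quadratic form of $2A-B$ is non-positive on $\ker A$, and $A$ has rank at most $pr$. So $2A-B$ has at most $pr$ positive eigenvalues. Their sum is at least $\operatorname{tr}(2A-B)=p$. Thus the sum of their squares is at least $p^2/(pr)$. q.e.d.

**Lemma 2** *Some $T$ fits an index $m$ with $a_m\ne0$ and satisfies $g(T)\le(1+\theta_r/p)\,g^*$.*

Proof: Indices with $a_m=0$ contribute a constant and may be dropped. Replacing the $z_m$ by the residuals of an optimal map, we may assume that $T=0$ is optimal. If some $z_m$ vanishes, we are done. So let $\omega_m:=|z_m|>0$ for all $m$.

*Case 1: $r=1$.* For any $T_0\ne0$, the function $t\mapsto g(tT_0)$ is convex, piecewise linear and coercive. It attains its minimum $g^*$ at a breakpoint, and there an index is fitted.

*Case 2: $r\ge2$.* Choose coordinates in $R^p$ with $\sum_ma_ma_m^\top/\omega_m=I$, and put

$$u_m=\frac{z_m}{\omega_m},\qquad v_m=\frac{a_m}{|a_m|},\qquad \ell_m=\frac{|a_m|^2}{\omega_m},\qquad \rho_m=\frac{\omega_m}{|a_m|}.$$

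Then

$$\omega_m=\ell_m\rho_m^2,\qquad \sum_m\ell_mv_mv_m^\top=I,\qquad \sum_m\ell_m=p,\qquad \sum_mu_ma_m^\top=0. \tag{1}$$

The last equation says that the gradient of $g$ vanishes at $0$.

The map $T_i=z_ia_i^\top/|a_i|^2$ fits $i$. With $s_{im},t_{im}$ as in Lemma 1 and $\sigma_{im}=s_{im}\rho_i/\rho_m$, its residuals are

$$z_m-T_ia_m=\omega_m(u_m-\sigma_{im}u_i).$$

For $|t|\le1$ define

$$h(\sigma,t)=\frac{\sigma-2t}{1+\sqrt{1-2\sigma t+\sigma^2}},\qquad\text{so that}\qquad \sqrt{1-2\sigma t+\sigma^2}=1+\sigma h(\sigma,t).$$

Thus $h(\cdot,t)$ is the difference quotient at $0$ of a convex function, and it is non-decreasing. Squaring the last identity gives $2\sigma h=\sigma^2-2\sigma t-\sigma^2h^2$.

By (1) we have $\omega_m\sigma_{im}^2=\rho_i^2\ell_ms_{im}^2$, $\ \sum_m\ell_ms_{im}^2=1$ and $\sum_m\omega_m\sigma_{im}t_{im}=0$. Therefore

$$2\,(g(T_i)-g^*)=\rho_i^2\Big(1-\sum_m\ell_ms_{im}^2\,h(\sigma_{im},t_{im})^2\Big). \tag{2}$$

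The number $s_{im}$ lies between $\sigma_{im}$ and $\sigma_{mi}$. Monotonicity of $h$ and $|s_{im}|\le1$ yield

$$h(\sigma_{im},t_{im})^2+h(\sigma_{mi},t_{im})^2\ \ge\ h(s_{im},t_{im})^2\ \ge\ \tfrac19(s_{im}-2t_{im})^2. \tag{3}$$

Let $\Delta=\min_ig(T_i)-g^*\ge0$. Multiply (2) by $\ell_i/\rho_i^2$ and sum over $i$. After symmetrizing the double sum, (3) and Lemma 1 give

$$2\Delta\sum_i\frac{\ell_i}{\rho_i^2}\le p-\frac p{18r}.$$

By the Cauchy–Schwarz inequality,

$$p^2\le\sum_i\ell_i\rho_i^2\cdot\sum_i\frac{\ell_i}{\rho_i^2}=g^*\sum_i\frac{\ell_i}{\rho_i^2}.$$

Hence $\Delta\le\theta_rg^*/p$. q.e.d.

**Theorem 1** *For $1\le j\le p$, some $T$ fits $j$ independent indices and satisfies*

$$g(T)\le\prod_{i=p-j+1}^{p}\Big(1+\frac{\theta_r}i\Big)\,g^*.$$

Proof: Start with an optimal map and $S=\emptyset$. Suppose that $T$ fits an independent set $S$ with $|S|<p$. Apply Lemma 2 to the residuals $z_m-Ta_m$ and the images of the $a_m$ in $R^p/\operatorname{lin}\{a_i:i\in S\}$. This space has dimension $p-|S|$, and the optimal value of the new problem is at most $g(T)$.

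We obtain a map $T'$ vanishing on all $a_i$, $i\in S$, such that $T+T'$ fits a larger independent set and

$$g(T+T')\le\Big(1+\frac{\theta_r}{p-|S|}\Big)g(T).$$

Carry out this step $j$ times. q.e.d.

## 4 Vertical distances in small codimension

We now fit many indices at once, by solving a randomly perturbed problem with a single response. One direction of $R^r$ then loses only a constant factor. In $r$ rounds this advantage is distributed over all directions.

In this section $C$ denotes constants depending only on $r$. For a subspace $L\subset R^M$ and an index set $S$, put $L_S=\{v\in L:v_m=0\text{ for all }m\in S\}$. We first need a variant of Lewis' change of density [Lew78].

**Lemma 3** *Let $\dim L=p\ge1$ and $\alpha_1,\dots,\alpha_M>0$. There are $\omega_m\ge\alpha_m$ with $\sum\omega_m\le1+\sum\alpha_m$ such that*

$$v_m^2\le p\,\omega_m^2\sum_iv_i^2/\omega_i\qquad\text{for all }v\in L\text{ and all }m.$$

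Proof: Write $L=\{(\langle c,a_m\rangle)_m:c\in R^p\}$ and $A(\omega)=\sum a_ma_m^\top/\omega_m$. The function $\log\det A(\omega)+p\sum\omega_m$ is coercive on $\{\omega\ge\alpha\}$. At a minimum point,

$$a_m^\top A^{-1}a_m\le p\,\omega_m^2,$$

with equality whenever $\omega_m>\alpha_m$. Since $\sum_ma_m^\top A^{-1}a_m/\omega_m=p$, those $\omega_m$ which exceed $\alpha_m$ have sum at most $1$. Finally, $\langle c,a_m\rangle^2\le(a_m^\top A^{-1}a_m)\,c^\top Ac$. q.e.d.

We shall also use Gaussian integration by parts. If $\varphi:R\to R$ is convex and of at most quadratic growth, and $X$ is a centred Gaussian variable of variance $s^2$, then

$$s^2\,\mathbb E\,\varphi''(X)\le\mathbb E\,X\varphi'(X). \tag{4}$$

Here $\varphi''$ is the pointwise second derivative, which exists almost everywhere. Indeed, equality holds for the distributional second derivative, whose singular part is non-negative. Using this identity to count the free parameters of an $l_1$-penalized fit is an idea from statistics, see [Ste81] and [TT12].

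**Lemma 4** *Let $L\subset R^M$ and $E\subsetneq R^r$ be subspaces, and let $\alpha,\beta>0$ and $0<\lambda\le1$. Let $Z:R^r\to R^M$ be linear, with $\|Zy\|_1\le\alpha|y|$ on $E$ and $\|Zy\|_1\le\beta|y|$ on $E^\perp$. Then there are an index set $S$, a unit vector $y_0\in E^\perp$ and a linear map $Z':R^r\to R^M$ such that:*

1. *$Z'-Z$ takes its values in $L$, and all vectors $Z'y$ vanish on $S$.*
2. *$\dim L_S\le C\lambda\log(3/\lambda)\dim L$.*
3. *$\|Z'y_0\|_1\le C\beta$. Moreover, $\|Z'y\|_1\le C\alpha\lambda^{-1}|y|$ on $E$, and $\|Z'y\|_1\le C\beta\lambda^{-1/2}|y|$ on $(E+Ry_0)^\perp$.*

Proof: If $L=0$, take $S=\emptyset$ and $Z'=Z$. So let $p=\dim L\ge1$. Rescaling $Z$ on $E$ and on $E^\perp$, we may assume $\alpha=\beta=1$. Let $e_1,\dots,e_r$ be an orthonormal basis adapted to $E\oplus E^\perp$.

Apply Lemma 3 with $\alpha_m=1/M+\sum_\nu|(Ze_\nu)_m|$, and equip $R^M$ with the scalar product $\langle u,v\rangle_\omega=\sum u_mv_m/\omega_m$. Then

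$$\sum\omega_m\le r+2,\qquad \|v\|_1\le\sqrt{r+2}\,\|v\|_\omega,\qquad \|Ze_\nu\|_\omega\le1. \tag{5}$$

*Step 1: The perturbed problem.* Put $\Lambda=\log(3/\lambda)$ and $\tau^2=1/(8p\Lambda)$. Let $\xi$ be $\tau$ times a standard Gaussian vector of $(L,\langle\cdot,\cdot\rangle_\omega)$. Independently, let $y\in R^r$ have independent centred Gaussian coordinates $y_\nu$ with standard deviations

$$\delta_\nu=\lambda\quad\text{if }e_\nu\in E,\qquad \delta_\nu=1\quad\text{if }e_\nu\in E^\perp.$$

Define

$$B(v)=\|v\|_1+\frac\lambda2\|v\|_\omega^2,\qquad N(y,\xi)=\min_{v\in Zy+L}\big(B(v)-\langle\xi,v\rangle_\omega\big),$$

and let $\hat v$ be the unique minimizer. The function $N$ is convex in $y$, concave in $\xi$, and of at most quadratic growth.

By Lemma 3, $\xi_m/\omega_m$ has variance at most $1/(8\Lambda)$. A centred Gaussian variable $X$ of variance $s^2$ satisfies $\mathbb E(|X|-\frac12)_+^2\le2s^2\exp(-1/(8s^2))$. Hence

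$$D^2:=\sum_m\omega_m\big(|\xi_m|/\omega_m-\tfrac12\big)_+^2\qquad\text{satisfies}\qquad \mathbb E D^2\le C\lambda.$$

For every $v\in R^M$,

$$\langle\xi,v\rangle_\omega\le\tfrac12\|v\|_1+D\|v\|_\omega\le\tfrac12B(v)+D^2/\lambda.$$

Comparing $\hat v$ with $Zy$ now gives $\frac12B(\hat v)\le D^2/\lambda+B(Zy)-\langle\xi,Zy\rangle_\omega$. Taking expectations, we find

$$\mathbb E\,B(\hat v)\le C,\qquad \mathbb E\,\langle\xi,\hat v\rangle_\omega\le C. \tag{6}$$

*Step 2: The local form of $N$.* A vector $v\in Zy+L$ is the minimizer if and only if $\lambda v+(\omega_m\zeta_m)_m-\xi$ is $\omega$-orthogonal to $L$ for some subgradient $\zeta$ of $\|\cdot\|_1$ at $v$. For a fixed sign vector of $v$, these conditions are convex in $(y,\xi,v,\zeta)$. So the pairs $(y,\xi)$ for which $\hat v$ has a given sign vector form a convex set. There are finitely many such sets, and almost every pair lies in the interior of one of them.

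Consider such an interior. Let $S$ be the zero set of $\hat v$ there, and put $b=(\omega_m\operatorname{sign}\hat v_m)_m$. The affine space

$$\{v\in Zy+L:\ v_m=0\text{ for }m\in S\}$$

is non-empty for an open set of $y$, and hence for all $y$. Its element $Z^Sy$ of least $\omega$-norm depends linearly on $y$ and is orthogonal to $L_S$. Near $\hat v$ in this affine space we have $\|v\|_1=\langle b,v\rangle_\omega$. If $P_S$ denotes the $\omega$-orthogonal projection onto $L_S$, it follows that $\hat v=Z^Sy+\lambda^{-1}P_S(\xi-b)$ and

$$N(y,\xi)=\frac\lambda2\|Z^Sy\|_\omega^2-\langle\xi-b,Z^Sy\rangle_\omega-\frac1{2\lambda}\|P_S(\xi-b)\|_\omega^2. \tag{7}$$

*Step 3: Averaging the second derivatives.* By (7), the Laplacian of $-N$ with respect to $\xi\in L$ equals $\lambda^{-1}\dim L_S$. The derivative of $-N$ with respect to $\xi$, in the direction $\xi$, equals $\langle\xi,\hat v\rangle_\omega$. Apply (4) along an orthonormal basis of $L$ and use (6). This gives $\tau^2\lambda^{-1}\,\mathbb E\dim L_S\le C$, that is,

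$$\mathbb E\dim L_S\le C\lambda\Lambda p. \tag{8}$$

Next, $\hat v+tZe_\nu$ is feasible for the parameter $y+te_\nu$. Therefore, almost everywhere,

$$|\partial N/\partial y_\nu|\le1+\lambda\|\hat v\|_\omega+|\langle\xi,Ze_\nu\rangle_\omega|.$$

By (5) and (6), the right-hand side has second moment at most $C$. By (7), $\partial^2N/\partial y_\nu^2=\lambda\|Z^Se_\nu\|_\omega^2$. Thus (4) and the Cauchy–Schwarz inequality give $\delta_\nu^2\lambda\,\mathbb E\|Z^Se_\nu\|_\omega^2\le C\delta_\nu$. With (5) we obtain

$$\mathbb E\,\|Z^Se_\nu\|_1^2\le\frac C{\lambda\delta_\nu}. \tag{9}$$

*Step 4: Choosing an outcome.* Write $y=y'+y''$ with $y'\in E$ and $y''\in E^\perp$. By (6), (8), (9) and Markov's inequality, with probability at least $\frac12$ we have simultaneously

$$\|\hat v\|_1\le C,\quad |y'|\le C\lambda,\quad \dim L_S\le C\lambda\Lambda p,\quad \|Z^Se_\nu\|_1\le C(\lambda\delta_\nu)^{-1/2}\ \text{ for all }\nu.$$

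The event $|y''|\ge\frac12$ has probability greater than $0.6$. Fix an outcome in both events and put $y_0=y''/|y''|$. Define

$$Z'=Z^S\ \text{ on }y_0^\perp,\qquad Z'y_0=\frac{\hat v-Z^Sy'}{|y''|}.$$

The last vector lies in $Zy_0+L$ and vanishes on $S$. Its $l_1$-norm is at most $C$, because $\|Z^Sy'\|_1\le C\lambda^{-1}|y'|\le C$. The other assertions are contained in the displayed bounds. q.e.d.

**Theorem 2** *In the setting of Section 3, some $T$ fits $p$ independent indices and satisfies*

$$g(T)\le C\,\big(p\log^r(3p)\big)^{\eta_r}g^*.$$

Proof: The case $g^*=0$ is trivial, so assume $g(0)=g^*=1$. Put

$$L_0=\{(\langle c,a_m\rangle)_m:c\in R^p\},\qquad Z_0y=(\langle y,z_m\rangle)_m,\qquad E_0=0.$$

Then $\|Z_0y\|_1\le|y|$. For a number $K\ge1$ to be fixed below, let

$$\lambda_i=K^{-2^{2-i}},\qquad \beta_i=K^{2-2^{1-i}}.$$

These numbers satisfy $\beta_0=1$ and $\beta_i=\beta_{i-1}\lambda_i^{-1/2}=\beta_{i-1}\lambda_{i+1}^{-1}$.

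For $i=1,\dots,r$, apply Lemma 4 to $L_{i-1},E_{i-1},Z_{i-1}$ with $\lambda=\lambda_i$. Set $S_i=S$, $L_i=(L_{i-1})_S$, $E_i=E_{i-1}+Ry_0$ and $Z_i=Z'$. The two recursions for $\beta_i$ show inductively that

$$\|Z_iy\|_1\le C\beta_{i-1}|y|\ \text{ on }E_i,\qquad \|Z_iy\|_1\le C\beta_i|y|\ \text{ on }E_i^\perp.$$

All corrections after round $i$ lie in $L_i$, so the values of $Z_r$ vanish on $S^*=S_1\cup\dots\cup S_r$.

Since $Z_r-Z_0$ maps into $L_0$, there is a $T$ with $Z_ry=(\langle y,z_m-Ta_m\rangle)_m$. This map fits all of $S^*$. As $E_r=R^r$,

$$g(T)\le\sum_\nu\|Z_re_\nu\|_1\le CK^{2-2^{2-r}}.$$

Furthermore,

$$\dim L_r\le C\,p\,K^{-(4-2^{2-r})}\log^r(3K^2).$$

Choose $K$ by $K^{4-2^{2-r}}=Ap\log^r(3p)$ with $A\ge1$. Then $\log(3K^2)\le(1+r+\log A)\log(3p)$. Hence $\dim L_r<1$ if $A$ is large enough in terms of $r$. This means that the $a_m$ with $m\in S^*$ span $R^p$. Finally, $(2-2^{2-r})/(4-2^{2-r})=\eta_r$. q.e.d.

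## 5 Locating flats in normed spaces

In [MS, Lemma 7], all distances to a hyperplane are measured along one direction. The next lemma replaces this direction by an $r$-dimensional subspace. It is a dual form of the Kadets–Snobar estimate [KS71], with the usual proof by John's theorem.

**Lemma 5** *For every $k$-dimensional linear subspace $U$ there are linear maps $Q:R^n\to R^r$ and $J:R^r\to R^n$ with $\ker Q=U$, $QJ=I$ and*

$$|Qx|\le d(x,U),\qquad \gamma(Jy)\le\sqrt r\,|y|.$$

*For the Euclidean norm, $\sqrt r$ can be replaced by $1$.*

Proof: Identify $R^n/U$ with $R^r$ so that the ellipsoid of least volume containing the unit ball of the quotient norm is the Euclidean unit ball. The quotient map $Q$ then satisfies $|Qx|\le d(x,U)$.

By John's theorem [Joh48], there are common boundary points $y_i$ of the two balls and numbers $c_i>0$ with $\sum c_iy_iy_i^\top=I$. In particular $\sum c_i=r$. Choose $b_i$ with $Qb_i=y_i$ and $\gamma(b_i)=1$, and put $Jy=\sum c_i\langle y_i,y\rangle b_i$. Then $QJ=I$ and

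$$\gamma(Jy)\le\sum c_i|\langle y_i,y\rangle|\le\sqrt r\,|y|.$$

In the Euclidean case, take the orthogonal projection onto $U^\perp$ and the inclusion of $U^\perp$. q.e.d.

**Theorem 3** *For every norm on $R^n$, every $0\le k<n$ and $r=n-k$, and all weighted demand points containing $k+1$ affinely independent ones, the following statements hold.*

1. *For $1\le j\le k+1$,*
$$f_j\le\sqrt r\prod_{i=k+2-j}^{k+1}\Big(1+\frac{\theta_r}i\Big)\,f^*.$$
*In particular, $f_{k+1}\le(1+\theta_r)\sqrt r\,(k+1)^{\theta_r}f^*$. For the Euclidean norm the factor $\sqrt r$ can be omitted.*
2. *With a constant $C_r$ depending only on $r$,*
$$f_{k+1}\le C_r\big((k+1)\log^r(3k+3)\big)^{\eta_r}f^*.$$
3. *Every median $k$-flat is pseudo-halving.*

Proof: Take a median $k$-flat. After a translation it is a linear subspace $U$.

ad 1 and 2: Take $Q,J$ from Lemma 5, and let $\varepsilon>0$. Adding to $J$ a small linear map $R^r\to U$ preserves $QJ=I$ and leaves us with $\gamma(Jy)\le(\sqrt r+\varepsilon)|y|$. We choose this perturbation so that the points

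$$b_m=x_m-JQx_m\in U$$

affinely span $U$. To see that this is possible, fix a $k$-dimensional subspace $V\subset\operatorname{lin}(\mathcal X-\mathcal X)$. It suffices that the range of $J$ meets $V$ only in $0$. This is the non-vanishing of a polynomial in the perturbation, and the polynomial is not identically zero because $U$ and $V$ have a common complement.

Now put $p=k+1$ and

$$a_m=(w_m+\varepsilon)(1,b_m)\in R\times U\cong R^p,\qquad z_m=(w_m+\varepsilon)Qx_m.$$

Then $g^*\le g(0)\le f^*+\varepsilon\sum_md(x_m,U)$. Every linear map $T:R\times U\to R^r$ defines the $k$-flat

$$F_T=\{b+JT(1,b):b\in U\}.$$

Since $d(x_m,F_T)\le\gamma\big(J(Qx_m-T(1,b_m))\big)$, we have

$$f(F_T)\le(\sqrt r+\varepsilon)\,g(T).$$

If $T$ fits $j$ independent indices, then the corresponding demand points lie in $F_T$ and are affinely independent. Apply Theorems 1 and 2 and let $\varepsilon\to0$. The Euclidean case is the same with $1$ in place of $\sqrt r$. For $j=k+1$, use $\prod_{i=2}^{k+1}(1+\theta_r/i)\le(k+1)^{\theta_r}$.

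ad 3: Suppose that $U+\{tb:t>0\}$ carries weight $W'>W/2$, where $d(b,U)=1$. For small $\varepsilon>0$, passing from $U$ to $U+\varepsilon b$ decreases the distance of each demand point in this half-flat by $\varepsilon$. Every other distance increases by at most $\varepsilon$. So $f$ drops by at least $\varepsilon(2W'-W)>0$, which is impossible. q.e.d.

For $r=1$, part 1 reads $f_n=f^*$. Together with part 3, this is the theorem of Martini and Schöbel.

For $j=\lceil(k+1)/2\rceil$, the reciprocals $1/i$ in part 1 have sum at most $1$, so that

$$f_{\lceil(k+1)/2\rceil}\le2\sqrt r\,f^*. \tag{10}$$

Thus half of the incidences can always be obtained at a price which does not depend on $k$.

## 6 Lower bounds

We first reverse the reduction of Section 5. Write $R^n=R^k\times R^r$ and $p=k+1$, and let $\bar\gamma(y)=\min_b\gamma(b,y)$ be the quotient norm on $R^r$.

**Lemma 6** *Let non-zero vectors $a_m$ span $R^p$, let $z_m\in R^r$, and put $G(T)=\sum\bar\gamma(z_m-Ta_m)$. Suppose that $G(T)\ge\kappa\,G(0)>0$ whenever $T$ fits $j$ independent indices. Then for every $0<\kappa'<\kappa$ there is a weighted point set in $R^n$ with $f_j>\kappa'f^*$.*

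Proof: Choose coordinates in which every $a_m$ has a non-zero first entry, and write $(a_m,z_m)=\pm w_m((1,b_m),y_m)$ with $w_m>0$. The $b_m$ affinely span $R^k$. Take the demand points $(b_m,\varepsilon y_m)$ with weights $w_m$. The flat $R^k\times0$ shows that $f^*\le\varepsilon G(0)$.

Consider a sequence $\varepsilon\to0$ along which $f_j/\varepsilon$ is bounded. The flats attaining $f_j$ pass within $O(\varepsilon)$ of every $(b_m,0)$. So they are eventually graphs of affine maps $b\mapsto\varepsilon T_\varepsilon(1,b)$, and their direction spaces $U_\varepsilon$ tend to $R^k\times0$. Each $T_\varepsilon$ fits $j$ independent indices.

The norms $y\mapsto d((0,y),U_\varepsilon)$ converge to $\bar\gamma$, uniformly on the unit sphere. Hence $f_j=(1+o(1))\,\varepsilon\,G(T_\varepsilon)$. This proves $\liminf_{\varepsilon\to0}f_j/\varepsilon\ge\kappa G(0)$. q.e.d.

**Theorem 4** *Let $r\ge2$.*

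1. *For every norm and every $k$ there is a weighted point set for which no median $k$-flat contains a demand point.*
2. *For the rectangular norm and $(k+1)/2\le j\le k+1$ there are weighted point sets with $f_j>c\sqrt{\min\{r,k+1\}}\,f^*$, where $c>0$ is an absolute constant.*
3. *For the Euclidean norm, any $0\le\theta<\frac12-\frac1{2r}$ and all sufficiently large $k$, there are weighted point sets with $f_1>\big(1+\frac\theta{k+1}\big)f^*$.*

Proof: In each case we apply Lemma 6.

ad 1: Let $u$ be an extreme point of the unit ball of $\bar\gamma$, and let $v$ be a $\bar\gamma$-unit vector independent of $u$. Then $\bar\gamma(u+v)+\bar\gamma(u-v)>2$, since equality would make $u$ a proper convex combination of two different unit vectors.

The sum of the $\bar\gamma$-distances from a point to $\pm u,\pm v$ is always at least $4$. It equals $4$ at the origin, and it equals $2+\bar\gamma(u+v)+\bar\gamma(u-v)>4$ at each of the four points. Take all pairs $(a,z)$ with $a$ in a basis of $R^p$ and $z\in\{\pm u,\pm v\}$. Lemma 6 applies with $j=1$ and some $\kappa>1$, and gives $f_1>f^*$.

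ad 2: By Kashin's theorem [Kas77], there is a $p$-dimensional subspace $L\subset R^{2p}$ on which $\|v\|_1\ge c_0\sqrt p\,|v|$, with an absolute constant $c_0>0$. After a small perturbation and a decrease of $c_0$, no coordinate vanishes identically on $L$. Write $L=\{(\langle x,a_m\rangle)_m:x\in R^p\}$.

Put $q=\min\{r,p\}$ and split the $2p$ indices into $q$ classes of size at most $3p/q$. Let $z_m$ be the $\nu$-th unit vector if $m$ belongs to class $\nu$. Here $\bar\gamma$ is the $l_1$-norm, and $G(0)=2p$.

Suppose that $T$ fits $j_\nu$ indices of class $\nu$, where $\sum j_\nu\ge p/2$. The vector $((Ta_m)_\nu)_m\in L$ has at least $j_\nu$ entries equal to $1$. Its $l_1$-norm is therefore at least $c_0\sqrt{pj_\nu}\ge c_0j_\nu\sqrt{q/3}$. Summing over $\nu$ gives

$$\frac{G(T)}{G(0)}\ge\frac{c_0}4\sqrt{q/3}-1.$$

This proves the claim when $q$ exceeds an absolute constant. For the remaining $q$, decrease $c$ and take any set with $f^*>0$.

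ad 3: Let $a$ and $z$ be independent and uniformly distributed on the unit spheres of $R^p$ and $R^r$. For a unit vector $u$, the function $\mu(\sigma)=\mathbb E|z-\sigma u|$ is even and convex. Taylor expansion gives

$$\mu(\sigma)=1+\frac{r-1}{2r}\sigma^2+O(\sigma^4)\qquad(|\sigma|\le1).$$

If $T$ has operator norm $1$, then $|Ta|\ge|\langle a,a_0\rangle|$ for a suitable unit vector $a_0$. Hence

$$\mathbb E|z-Ta|\ge\mathbb E\,\mu(\langle a,a_0\rangle)=1+\frac{r-1}{2rp}+O(p^{-2}).$$

For large $p$ this exceeds some $\kappa>1+\theta/p$.

Approximate the distribution of $(a,z)$ by finitely many pairs of unit vectors. By compactness we can achieve $G(T)\ge\kappa G(0)$ for all $T$ of norm $1$. By convexity this extends to all $T$ of norm at least $1$, and thus to every $T$ which fits an index. q.e.d.

By part 1, in every normed space the hyperplanes are the only flats for which the exact incidence statement holds. By part 2, the order $\sqrt r$ in (10) is optimal for $r\le k+1$. By part 3, the least coefficient which can replace $\theta_r$ for all $j$ and $k$ in the Euclidean version of Theorem 3.1 lies between $\frac12-\frac1{2r}$ and $\frac12-\frac1{36r}$.

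## 7 Concluding remarks

The enumeration method for median hyperplanes now has a guarantee in every codimension. Evaluating $f$ on the at most $\binom M{k+1}$ flats spanned by demand points takes $O(M^{k+2})$ distance computations. The best of these flats satisfies both estimates of Theorem 3, whatever the norm and the weights.

We have not determined the true growth of $f_{k+1}/f^*$ in $k$. Theorem 4.3 concerns a single incidence, and the losses from successive incidences need not accumulate. For fixed $r\ge2$ we know no example in which the ratio is unbounded. Already for $r=2$ it would be interesting to decide whether $O((k\log^2k)^{1/3})$ can be replaced by a constant.
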